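\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ii}{\mathcal{I}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\bw}{\mathbf{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{A logarithmic barrier for the synchronous deautoconvolution\\
of random positive signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

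\begin{abstract}
We study the recovery of a signal with $n+1$ independent entries, uniform on a
positive interval, from the first $n+1$ samples of its autoconvolution. This is
the test problem of Finesso and Spreij for their $\ii$-divergence algorithm. Let
the algorithm start from an isotropic random perturbation of the true signal, of
size at most $n^{-\kappa}$ for an absolute constant $\kappa$. We prove that $t$
iterations multiply the squared error, in the metric of the lifted divergence,
by $(1+o(1))/\log(t/n)$ in probability, whenever $t/n\to\infty$ and
$\log t=o(n)$. From almost every starting point the asymptotic convergence
factor is at least $1-r_*^{2n+o(n)}$, where $r_*<1$ is the smallest modulus of a
zero of the generating function of the signal. A similar barrier applies to all
methods. If the data are rounded to precision $\eps\le n^{-\kappa}$, with
$\log(1/\eps)=o(n)$, the least possible mean squared error per sample is of
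exact order $1/\log(1/\eps)$. The main tools are a sharp count of the small
singular values of a random triangular Toeplitz matrix and a linearization of
the algorithm that remains valid for exponentially many steps.

\medskip\noindent
\textsl{AMS subject classification:} 93B30, 94A17, 60B20, 65J20
\end{abstract}

\section{Introduction}

This paper is about the accuracy that can be reached in synchronous positive
deautoconvolution. One observes $y_i=(a*a)_i=\sum_{j=0}^i a_ja_{i-j}$ for
$i=0,\ldots,n$ and wants to recover the positive signal $a_0,\ldots,a_n$.
Finesso and Spreij \cite{fs} minimize the $\ii$-divergence between $y$ and $x*x$
by an alternating minimization in the sense of \cite{ct}. Their main theorem
says that limit points of the iterates are Kuhn-Tucker points; no rate is given.
They test the algorithm on signals with random entries, uniform on $[1,10]$, and
$n=20$. Some runs recover the signal, while others appear to settle elsewhere.
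For such data the minimizer is unique, interior and nondegenerate, so this is a
natural setting in which to hope for a quantitative version of their theorem.
We determine how much such a version can deliver.

Algorithms of the same type for the half support case, where the whole
autoconvolution is observed, are studied in \cite{cl,fs2}. For functions on an
interval or a square, the synchronous setup is known as the limited data case
and is ill-posed, see \cite{gh,dhw}. That literature does not treat signals with
independent samples. Slow convergence of EM algorithms is usually derived from a
singular Fisher information, as in \cite{dwivedi}. Here the information matrix
is nonsingular, and the loss comes from the dimension.

The derivative of $x\mapsto x*x$ is a triangular Toeplitz matrix. For a fixed
banded symbol that does not vanish on the unit circle, it is classical that the
winding number counts the exponentially small singular values (the splitting
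phenomenon, see \cite{bg}, and \cite{manrique} for random bands). We use the
idea behind that result, but our band is the whole matrix and the number of
small singular values diverges. Limiting spectral distributions of patterned
triangular matrices were studied in \cite{bbgh}. For triangular matrices with
\emph{independent} entries the limiting singular value distribution is explicit
and has a logarithmic singularity at zero \cite{dh,lp}. We are not aware of an
earlier determination of this behavior in the Toeplitz case, nor of earlier
average case bounds for the algorithm of \cite{fs}.

We prove three results, all for signals with independent entries that are
uniform on an interval $[\alpha,\beta]$, $0<\alpha<\beta$. The main one,
Theorem~\ref{thm:law}, is the law
\begin{equation}\label{eq:law}
\frac{\|x^t-a\|_G^2}{\|x^0-a\|_G^2}=\frac{1+o(1)}{\log(t/n)}
\quad\text{in probability, if } t/n\to\infty,\ \log t=o(n).
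\end{equation}
Here $\|\cdot\|_G$ is the norm induced by the lifted divergence of \cite{fs},
and $x^0$ is an isotropic random perturbation of $a$ of size at most
$n^{-\kappa}$. The constant $1$ does not depend on the interval, and the lower
bound also holds in the Euclidean norm. Thus, with exact data, exact arithmetic
and an excellent initial guess, reducing the squared error by a large factor $M$
takes $ne^{(1+o(1))M}$ iterations, as long as $M=o(n)$. Secondly, from almost
every starting point the asymptotic convergence factor is exponentially close to
one or worse, with an explicit exponent (Theorem~\ref{thm:ae}). Thirdly, if the
data are rounded to precision $\eps\le n^{-\kappa}$, $\log(1/\eps)=o(n)$, then
the best of \emph{all} estimators has mean squared error of order
$n/\log(1/\eps)$ (Theorem~\ref{thm:risk}). In this range a bound that decays
like a power of $\eps$ is impossible for any method, although the exact data
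determine $a$ by a simple recursion.

The reason is that each zero $\zeta$ of $\sum_j a_jz^j$ well inside the unit
disk hides one direction of the signal, which affects the data only at the level
$|\zeta|^n$. There are about $m/2$ zeros with $|\zeta|<e^{-1/m}$. A difficulty
in proving \eqref{eq:law} is that the Hessian is exponentially ill-conditioned,
so the usual local analysis applies only in an exponentially small ball. We show
that the nonlinear terms are small on precisely the directions where the Hessian
is small.

The paper is arranged as follows. Section~\ref{sec:problem} describes the model
and the algorithm. Section~\ref{sec:modes} counts the slow modes.
Section~\ref{sec:algorithm} contains the results on the algorithm and
Section~\ref{sec:precision} those on arbitrary estimators. The estimates on
random polynomials are proved in the appendix.

\section{Problem statement and preliminaries}\label{sec:problem}

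Fix $0<\alpha<\beta$. Let $a_0,a_1,\ldots$ be independent and uniform on
$[\alpha,\beta]$, with mean $\mu$ and variance $\sigma^2$, and put
$a=(a_0,\ldots,a_n)$. Vectors are indexed from $0$, and convolutions are
restricted to the indices $0,\ldots,n$. For a vector $h$ we write
$h(z)=\sum_j h_jz^j$, and $\|h\|$ is its Euclidean norm. The letters $c,C$
denote positive constants depending only on $\alpha,\beta$ and on parameters
declared to be fixed. We write $X\lesssim Y$ if $X\le Cn^pY$ with an absolute
exponent $p$. Unless $n$ is specified, it is assumed to be large.

The data are $y=a*a$ and the objective function is
\[
\ii(x)=\ii(y\|x*x),\qquad
\ii(u\|v)=\sum_i\Big(u_i\log\frac{u_i}{v_i}-u_i+v_i\Big).
\]
Its only nonnegative zero is $a$. We shall use the elementary bounds
\begin{equation}\label{eq:hell}
\sum_i(\sqrt{u_i}-\sqrt{v_i})^2\le\ii(u\|v)\le\sum_i\frac{(u_i-v_i)^2}{v_i}.
\end{equation}
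Let $\Pi_j(x)=x_j\sum_{i=0}^{n-j}x_i$. The algorithm of \cite{fs} is
$x^{t+1}=\Phi(x^t)$, where for positive $x$ the vector $x^+=\Phi(x)$ is the
unique positive solution of
\begin{equation}\label{eq:update}
\Pi_j(x^+)=x_j\sum_{i=0}^{n-j}\frac{x_i\,y_{i+j}}{(x*x)_{i+j}}
=\Pi_j(x)-\tfrac12x_j\nabla_j\ii(x),\qquad j=0,\ldots,n.
\end{equation}
With the lifted array $\bw(x)=(x_ix_j)_{i+j\le n}$, one has
\begin{equation}\label{eq:gain}
\ii(x)-\ii(x^+)\ge\ii\big(\bw(x^+)\|\bw(x)\big).
\end{equation}
These facts are Lemma~3.2 and Proposition~4.1 of \cite{fs} (arXiv numbering).

\begin{problem}
Find the size of the error $x^t-a$ as a function of both $t$ and $n$, and the
smallest error that any method can achieve from rounded data.
\end{problem}

Let $T$ be the lower triangular Toeplitz matrix given by $Th=a*h$. Define
symmetric matrices $G$ and $H$ by
\begin{equation}\label{eq:GH}
\|h\|_G^2=h^\top Gh=\sum_{i+j\le n}a_ia_j
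\Big(\frac{h_i}{a_i}+\frac{h_j}{a_j}\Big)^2,\qquad
h^\top Hh=4\sum_{i=0}^n\frac{(Th)_i^2}{y_i}.
\end{equation}
They are the Hessians at $a$ of $\ii(\bw(a)\|\bw(x))$ and of $\ii(x)$,
respectively. Expanding the square shows that $G=2\diag(a)^{-1}D\Pi(a)$.

\begin{lemma}\label{lem:G}
For all $h$ one has $h^\top Hh\le\|h\|_G^2$ and
\begin{equation}\label{eq:Gbounds}
c\sum_j(n+1-j)h_j^2\le\|h\|_G^2\le C\sum_j(n+1-j)h_j^2.
\end{equation}
The equality $h^\top Hh=\|h\|_G^2$ holds iff $h_j/a_j$ is an affine function
of $j$.
\end{lemma}

\begin{proof}
Put $u_j=h_j/a_j$. Since $2(Th)_l=\sum_{i+j=l}a_ia_j(u_i+u_j)$, the first claim
is the Cauchy-Schwarz inequality. Equality means that $u_i+u_j$ depends only on
$i+j$, that is, $u$ is affine.

Let $Q=\sum_{i+j\le n}(u_i+u_j)^2$. Clearly $Q\le4\sum_j(n+1-j)u_j^2$. With
$k=\lfloor n/2\rfloor$, the terms with $i,j\le k$ give
$Q\ge(n+1)\sum_{j\le k}u_j^2$. For $j>k$,
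\[
(n+1-j)u_j^2\le2\sum_{i\le n-j}(u_i+u_j)^2+2\sum_{i\le k}u_i^2.
\]
Summation gives $\sum_{j=0}^n(n+1-j)u_j^2\le4Q$, and \eqref{eq:Gbounds} follows.
\end{proof}

Differentiating \eqref{eq:update} at $a$ gives
\[
J:=D\Phi(a)=\Id-G^{-1}H,
\]
the familiar form of the derivative of an EM iteration \cite{dlr}. The matrix
$G^{-1}H$ is self-adjoint for the inner product defined by $G$. By
Lemma~\ref{lem:G} its eigenvalues $\lambda_0\le\cdots\le\lambda_n$ lie in
$(0,1]$.

\begin{lemma}\label{lem:step}
If $x\in[\alpha/2,2\beta]^{n+1}$ and $\ii(x)\le c$, then
$\|x^+-x\|^2\le Cn\big(\ii(x)-\ii(x^+)\big)$.
\end{lemma}

\begin{proof}
Let $D=\ii(x)-\ii(x^+)\le c$. By \eqref{eq:hell} and \eqref{eq:gain},
$|(x_0^+x_j^+)^{1/2}-(x_0x_j)^{1/2}|\le\sqrt D$ for all $j$. For $j=0$ this says
$|x_0^+-x_0|\le\sqrt D$. If $c$ is small, it follows that
$|x_j^+-x_j|\le C\sqrt D$ for all $j$.
\end{proof}

\begin{example}\label{ex:zero}
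Suppose that the infinite series $\sum_{j\ge0}a_jz^j$ vanishes at $\zeta$, where
$|\zeta|<1$. For $h_j=\zeta^{n-j}$ one has $\|h\|\ge1$, whereas
\begin{equation}\label{eq:test}
|(Th)_i|=\Big|\zeta^{n-i}\sum_{j>i}a_j\zeta^j\Big|
\le\frac{\beta|\zeta|^{n+1}}{1-|\zeta|}.
\end{equation}
As an extreme case within the range used in \cite{fs}, take $n=20$ and the
signal $1,10,1,10,\ldots$, for which $\zeta=-1/10$. Using $y_i\ge i+1$ and
$\|h\|_G^2\ge2$ one finds $\lambda_0<10^{-39}$.
\end{example}

\section{Slow modes}\label{sec:modes}

In this section $m$ is a parameter with $m\to\infty$ and $n/m\to\infty$. Zeros
are counted with multiplicity, and $Z(u)$ is the number of zeros of $a(z)$ in
$|z|<e^{-u/m}$. Part (i) of the next lemma reflects the known density of zeros
of random polynomials and power series, cf.\ \cite{iz,pv}.

\begin{lemma}\label{lem:zeros}
\begin{enumerate}
\item[(i)] For fixed $u>0$, $Z(u)/m\to1/(2u)$ in $L^2$. This also holds for the
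infinite series, $n=\infty$.
\item[(ii)] $\ee\int_{-\pi}^{\pi}|a(e^{-1/m+\im\theta})|^{-1}d\theta\le Cm^{-1/2}$.
\item[(iii)] Fix $S>1$ and cut the annulus $e^{-S/m}\le|z|<e^{-1/m}$ into
$\lceil m\rceil$ equal sectors. If $\nu_l$ is the number of zeros in the $l$-th
sector, then $\ee\sum_l\nu_l^2\le Cm$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:zeros}.
\end{proof}

The vectors of Example~\ref{ex:zero} that belong to different zeros may be
nearly dependent. We control their whole span by means of a Blaschke product.
Below, $P_K$ is the orthogonal projection onto $K$ and $\|\cdot\|_F$ is the
Frobenius norm.

\begin{lemma}\label{lem:K}
Fix $\gamma\in(0,\frac12]$. With probability at least $1-\gamma$ there is a
subspace $K\subset\rr^{n+1}$, determined by $a$, such that
$\dim K\ge(1-\gamma)m/2$ and
\[
\|TP_K\|_F\le Cn\,e^{-(1-\gamma)n/m},\qquad
\sum_j|h_j|\le C\sqrt m\,\|h\|\quad\text{for all }h\in K.
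\]
\end{lemma}

\begin{proof}
Take $S=4/\gamma$. By Lemma~\ref{lem:zeros}(i), with probability tending to one
the annulus in (iii) contains at least $(1-\gamma/2)m/2$ zeros. Discard those in
sectors with $\nu_l>L$, and also their conjugates. This removes at most
$2\sum_l\nu_l^2/L$ zeros. For a large constant $L$, Markov's inequality shows
that with probability at least $1-\gamma$ there remain zeros
$\zeta_1,\ldots,\zeta_k$ with $k\ge(1-\gamma)m/2$. Put
\[
p(z)=\prod_{l=1}^k(z-\zeta_l),\qquad
B(z)=\prod_{l=1}^k\frac{z-\zeta_l}{1-\bar\zeta_lz},\qquad r=e^{-(1-\gamma)/m}.
\]
The polynomial $p$ is real and divides $a(z)$. If $|z|=r$ and the argument of
$\zeta_l$ is $j$ sectors away from that of $z$, then
$|z-\zeta_l|\ge c(j+1)/m$. Hence, on $|z|=r$,
\[
-2\log|B(z)|=\sum_l\log\Big(1+\frac{(1-r^2)(1-|\zeta_l|^2)}{|z-\zeta_l|^2}\Big)
\le CL\sum_{j\ge0}\frac1{(j+1)^2},
\]
so that $|B(z)|\ge c$ there.

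For a real polynomial $w$ of degree less than $k$, expand
$w/p=\sum_{l\ge0}g_lz^{-l-1}$ in $|z|\ge r$. The function $Bw/p$ is analytic on
the closed unit disk, so its quadratic mean on $|z|=r$ is at most that on
$|z|=1$, where $|B|=1$. Therefore
\begin{equation}\label{eq:decay}
\sum_{l\ge0}g_l^2r^{-2l}\le C\|g\|^2.
\end{equation}
Define $h_j=g_{n-j}$ for $0\le j\le n$, and let $K$ be the space of these
vectors. By \eqref{eq:decay} the tail $(g_l)_{l>n}$ has norm at most
$Cr^n\|g\|$. As $r^n\to0$, we get $\|h\|\ge\|g\|/2$, so $\dim K=k$. The bound on
$\sum_j|h_j|$ follows from \eqref{eq:decay} and the Cauchy-Schwarz inequality.

Finally, $z^{n+1}a(z)w(z)/p(z)$ is a polynomial without terms of degree at most
$n$. Computing its $i$-th coefficient from the expansion gives
\[
(Th)_i=-\sum_{l=1}^{n-i}a_{i+l}\,g_{n+l},\qquad 0\le i\le n.
\]
So on $K$ the map $T$ is the composition of $h\mapsto(g_l)_{l>n}$, which has
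norm at most $Cr^n$, with a matrix of Frobenius norm at most $Cn$.
\end{proof}

\begin{proposition}\label{prop:sv}
Let $N(b)$ be the number of singular values of $T$ that are at most
$\sqrt n\,e^{-b}$. If $b\to\infty$ and $b=o(n)$, then $2bN(b)/n\to1$ in $L^1$.
\end{proposition}

\begin{proof}
Fix $\gamma\in(0,\frac12)$. For the lower bound take $m=(1-2\gamma)n/b$. On the
event of Lemma~\ref{lem:K}, the number of singular values of the restriction of
$T$ to $K$ that exceed $\sqrt n\,e^{-b}$ is at most
\[
e^{2b}\|TP_K\|_F^2/n\le Cne^{-2\gamma n/m}=o(m).
\]
By the min-max principle, $N(b)\ge(1-\gamma-o(1))m/2$ with probability at least
$1-\gamma$.

For the upper bound take $m=(1+\gamma)n/b$. For all $i,j$,
\[
(T^{-1})_{ij}=\frac1{2\pi\im}\oint\frac{z^{-i-1}z^{j}}{a(z)}\,dz,
\]
where the contour is a small circle around $0$. Let $F$ be the matrix of the
same integrals over $|z|=e^{-1/m}$, which almost surely carries no zero. A zero
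of multiplicity $q$ contributes a residue matrix of rank at most $q$, because
the residue is bilinear in the first $q$ Taylor coefficients of $z^{-i-1}$ and
of $z^j$. Thus $T^{-1}-F$ has rank at most $Z(1)$.

On this circle the vectors $(z^{-i})_{i\le n}$ and $(z^j)_{j\le n}$ have norms
at most $C\sqrt m\,e^{n/m}$ and $C\sqrt m$. Since $F$ is an integral of rank one
matrices, Lemma~\ref{lem:zeros}(ii) shows that the sum $\|F\|_*$ of its singular
values satisfies $\ee\|F\|_*\le C\sqrt m\,e^{n/m}$. Counting the singular values
of $T^{-1}$ that are at least $e^b/\sqrt n$, we obtain
\[
\ee N(b)\le\ee Z(1)+\sqrt n\,e^{-b}\,\ee\|F\|_*
\le\big(\tfrac12+o(1)\big)m+C\sqrt{nm}\,e^{-\gamma n/m}.
\]
The last term is $o(m)$. As $\gamma$ is arbitrary, the nonnegative variable
$2bN(b)/n$ is at least $1-o(1)$ in probability and has mean at most $1+o(1)$.
This implies convergence to $1$ in $L^1$.
\end{proof}

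\begin{corollary}\label{cor:ev}
Let $\Lambda(b)=\#\{i:\lambda_i\le e^{-2b}/n\}$. If $b\to\infty$ and $b=o(n)$,
then $2b\Lambda(b)/n\to1$ in probability.
\end{corollary}

\begin{proof}
We have $\alpha^2(i+1)\le y_i\le\beta^2(i+1)$. By \eqref{eq:GH} and
\eqref{eq:Gbounds}, the quotient $h^\top Hh/\|h\|_G^2$ is at least
$cn^{-2}\|Th\|^2/\|h\|^2$. It is at most $Cb^4n^{-2}\|Th\|^2/\|h\|^2$ if the
first $\lfloor n/b^2\rfloor$ entries of $Th$ and the last
$\lfloor n/b^2\rfloor$ entries of $h$ vanish. The min-max principle gives
\[
N(b+2\log b+C)-2n/b^2\le\Lambda(b)\le N(b-C),
\]
and Proposition~\ref{prop:sv} applies to both sides.
\end{proof}

\section{The algorithm}\label{sec:algorithm}

We now pass from the matrix $J$ to the nonlinear iteration. Let $\mathcal E_n$
be the event that $|a(z)|\ge n^{-8}$ on all the circles $|z|=e^{-j/n}$,
$j=0,1,2,\ldots$

\begin{lemma}\label{lem:cone}
One has $\pp(\mathcal E_n)\ge1-C/n$. On $\mathcal E_n$, for all
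$g,h\in\rr^{n+1}$,
\begin{equation}\label{eq:cone}
\|g*h\|\lesssim\|g\|\,\|Th\|+\|h\|\,\|Tg\|.
\end{equation}
\end{lemma}

\begin{proof}
The probability is estimated in Appendix~\ref{app:circles}. Let
$\|g\|=\|h\|=1$ and $\eta=\max(\|Tg\|,\|Th\|)>0$. Since
$\|g*h\|\le\sqrt{n+1}$, we may assume $\eta<1$. Choose one of the circles, of
radius $\rho$, with $\eta/e\le\rho^n\le\eta$. The polynomial $a(z)h(z)$ is the
sum of $(Th)(z)$ and terms of degree above $n$, whose coefficient vector has
norm at most $Cn$. Its quadratic mean on the circle is therefore at most
$Cn\eta$. Dividing by $a(z)$ gives $\sum_jh_j^2\rho^{2j}\le Cn^{18}\eta^2$, and
the same holds for $g$. By the Cauchy-Schwarz inequality,
$|(g*h)_i|\le Cn^{18}\eta^2\rho^{-n}\le Cn^{18}\eta$ for all $i\le n$.
\end{proof}

For $g=h$, inequality \eqref{eq:cone} gives the tangential cone condition of
Hanke, Neubauer and Scherzer \cite{hns} in a ball of inverse polynomial radius.
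The lack of such conditions for autoconvolution in $L^2$ is discussed in
\cite{bh}. The energy estimate in the next proof is modeled on \cite{hns}. The
bilinear form of \eqref{eq:cone} lets us go further and compare the whole
trajectory with its linearization.

\begin{proposition}\label{prop:lin}
There is an absolute constant $\kappa_0$ such that on $\mathcal E_n$, whenever
$\|x^0-a\|\le n^{-\kappa_0}$,
\[
\|x^t-a-J^t(x^0-a)\|\lesssim\|x^0-a\|^2\qquad\text{for }0\le t\le2^{n^2}.
\]
\end{proposition}

\begin{proof}
We first consider one step. Let $x=a+d$ with $\|d\|\le n^{-\kappa_1}$, and put
$s=x^+-x$. The absolute constant $\kappa_1$ will be chosen large, and the
implied constants and exponents below do not depend on this choice. By
\eqref{eq:cone}, the residual $R=x*x-y=2Td+d*d$ satisfies
$\|R-2Td\|\lesssim\|d\|\|Td\|$. Then \eqref{eq:hell} and Lemma~\ref{lem:step}
give
\begin{equation}\label{eq:s}
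\|s\|^2\lesssim\ii(x)-\ii(x^+)\le\ii(x)\lesssim\|Td\|^2\lesssim\|d\|^2.
\end{equation}
With componentwise division, let $w=R/(x*x)$. Then $\|w\|\lesssim\|Td\|$ and
$\|w-2Td/y\|\lesssim\|d\|\|Td\|$. For every $h$,
\[
\langle h,\nabla\ii(x)\rangle=2\langle Th,w\rangle+2\langle d*h,w\rangle,
\qquad \langle h,Hd\rangle=2\langle Th,2Td/y\rangle.
\]
Moreover $\Pi$ is quadratic, so \eqref{eq:update} and \eqref{eq:s} give
$\|Gs+\nabla\ii(x)\|\lesssim\|d\|\|s\|$. Applying \eqref{eq:cone} to $d*h$, we
find that $f=Gs+Hd$ satisfies
\begin{equation}\label{eq:f}
|\langle h,f\rangle|\lesssim\|Th\|\,\|d\|\,\|Td\|
+\|h\|\big(\|Td\|^2+\|d\|\,\|s\|\big).
\end{equation}

Next we show that the trajectory stays close to $a$. Write $d^t,s^t,f^t$ for
these quantities at $x^t$, and $\delta=\|d^0\|$. Let $1\le\tau\le2^{n^2}$, put
\[
\Delta=\max_{t<\tau}\|d^t\|,\qquad A=\sum_{t<\tau}\|Td^t\|^2,\qquad
L=\sum_{t<\tau}\|s^t\|,
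\]
and suppose that $\Delta\le n^{-\kappa_1}$. As $\ii(x^t)$ decreases,
\eqref{eq:s} gives $(t+1)\ii(x^t)\lesssim A$ for $t<\tau$. By \eqref{eq:s} and
the Cauchy-Schwarz inequality, the indices $2^j-1\le t<2^{j+1}-1$ contribute to
$L$ an amount $\lesssim(2^j\ii(x^{2^j-1}))^{1/2}\lesssim\sqrt A$. At most
$n^2+1$ such blocks meet $[0,\tau)$, so
\begin{equation}\label{eq:L}
L\lesssim\sqrt A,\qquad \Delta L\le(\delta+L)L\lesssim\delta^2+A.
\end{equation}
Now sum the identity
\[
\|d^{t+1}\|_G^2-\|d^t\|_G^2
=-2\langle d^t,Hd^t\rangle+2\langle d^t,f^t\rangle+\|s^t\|_G^2
\]
over $t<\tau$. We have $\|Td^t\|^2\lesssim\langle d^t,Hd^t\rangle$, and
$\sum_{t<\tau}\|s^t\|_G^2\lesssim\delta^2$ by \eqref{eq:s}. Using \eqref{eq:f}
with $h=d^t$, and then \eqref{eq:L}, we get
\[
A\lesssim\delta^2+\Delta(A+\Delta L)\lesssim\delta^2+\Delta A.
\]
Choose $\kappa_1$ larger than the exponent implied in this bound. The term
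$\Delta A$ can then be absorbed, which gives $A\lesssim\delta^2$. It follows
that $L$, $\Delta$ and $\|d^\tau\|$ are all $\lesssim\delta$. If $\kappa_0$ is
large enough, then $\|d^\tau\|\le n^{-\kappa_1}$. By induction these bounds hold
for every $\tau\le2^{n^2}$.

It remains to compare with the linear iteration. Let $\|h\|_G=1$. Then
$\|J^lh\|\le C$ for all $l\ge0$. Since $\sum_{l\ge0}\lambda(1-\lambda)^{2l}\le1$
for $\lambda\in(0,1]$, expansion in eigenvectors gives
$\sum_l\langle J^lh,HJ^lh\rangle\le1$, and so $\sum_l\|TJ^lh\|^2\lesssim1$. From
$d^{t+1}=Jd^t+G^{-1}f^t$ and \eqref{eq:f} we conclude that
\[
\big|\langle h,G(d^\tau-J^\tau d^0)\rangle\big|
=\Big|\sum_{t<\tau}\langle J^{\tau-1-t}h,f^t\rangle\Big|
\lesssim\Delta\sqrt A+A+\Delta L\lesssim\delta^2.
\]
Take the supremum over $h$ and use \eqref{eq:Gbounds}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:law}
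There is an absolute constant $\kappa$ with the following property. Let $t=t_n$
satisfy $t/n\to\infty$ and $\log t=o(n)$, let $0<\delta=\delta_n\le n^{-\kappa}$,
and let $\xi$ be uniform on the unit sphere of $\rr^{n+1}$ and independent
of $a$.
\begin{enumerate}
\item[(i)] If $x^0=a+\delta G^{-1/2}\xi$, then
\[
\log(t/n)\,\frac{\|x^t-a\|_G^2}{\|x^0-a\|_G^2}\to1\quad\text{in probability.}
\]
\item[(ii)] If $x^0=a+\delta\xi$, then for every $\gamma\in(0,1)$, with
probability tending to one,
\[
\frac{\|x^t-a\|^2}{\|x^0-a\|^2}\ge\frac{1-\gamma}{\log(t/n)}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $b=\frac12\log(t/n)$, $\omega_i=(1-\lambda_i)^{2t}$ and
$\Omega=\sum_i\omega_i$. For fixed $\gamma\in(0,1)$, splitting the spectrum at
$e^{-2\gamma b}/t$ and at $e^{2\gamma b}/t$ gives
\[
(1-2e^{-2\gamma b})\,\Lambda\big((1+\gamma)b\big)\le\Omega
\le\Lambda\big((1-\gamma)b\big)+(n+1)\exp(-2e^{2\gamma b}).
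\]
By Corollary~\ref{cor:ev}, $2b\,\Omega/n\to1$ in probability. In particular
$\Omega\to\infty$ in probability.

If $\kappa$ is large, Proposition~\ref{prop:lin} shows that on $\mathcal E_n$
the vector $x^t-a$ differs from $J^t(x^0-a)$ by at most
$\delta/n=o(\delta/\sqrt b)$, in both norms. It therefore suffices to treat
$J^t(x^0-a)$. Write $\xi=g/\|g\|$ with $g$ standard Gaussian, so that
$\|g\|^2/n\to1$ in probability.

(i) The matrix $G^{1/2}J^tG^{-1/2}$ is symmetric, with squared eigenvalues
$\omega_i\in[0,1]$. Given $a$, the variable $\|J^tG^{-1/2}g\|_G^2$ has mean
$\Omega$ and variance at most $2\Omega$. Chebyshev's inequality gives the claim.

(ii) Let $\varsigma_i$ be the singular values of $J^t$. Weyl's inequality
between eigenvalues and singular values \cite{weyl} gives
$\prod_i(1+\gamma\varsigma_i^2)\ge\prod_i(1+\gamma\omega_i)$. Hence
\[
\ee\big[e^{-\gamma\|J^tg\|^2/2}\,\big|\,a\big]
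=\prod_i(1+\gamma\varsigma_i^2)^{-1/2}
\le e^{-(\gamma/2-\gamma^2/4)\Omega}.
\]
By Markov's inequality,
$\pp(\|J^tg\|^2\le(1-\gamma)\Omega\mid a)\le e^{-\gamma^2\Omega/4}$. As $\gamma$
is arbitrary, the claim follows.
\end{proof}

\begin{remark}
On $\mathcal E_n$ the trajectories of Theorem~\ref{thm:law} do converge to $a$,
so their slowness is not caused by a spurious local minimum. Indeed
$|a(z)|\ge\alpha/2$ on a fixed disk around $0$, which gives
$\|T^{-1}\|\le C^n$ and $\lambda_0\ge e^{-Cn}$. By Proposition~\ref{prop:lin},
every $2^{n^2}$ steps at least halve the error, and in between it grows by at
most a polynomial factor.
\end{remark}

\begin{remark}
The very small singular values come from the synchronous truncation. If all
$2n+1$ samples of the convolution are kept, as in \cite{fs2}, then $T$ is
replaced by a matrix whose singular values are at least
$\min_{|z|=1}|a(z)|$. On $\mathcal E_n$ this is at least $n^{-8}$.
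\end{remark}

The next theorem does not require the starting point to be close to $a$.

\begin{theorem}\label{thm:ae}
Almost surely the series $\sum_{j\ge0}a_jz^j$ has a zero in the open unit disk.
If $r_*\in(0,1)$ is the smallest modulus of a zero, then
$\lambda_0=r_*^{2n+o(n)}$. For every $n\ge2$ and Lebesgue almost every
$x^0\in(0,\infty)^{n+1}$,
\[
\limsup_{t\to\infty}\|x^t-a\|^{1/t}\ge1-\lambda_0.
\]
\end{theorem}

\begin{proof}
Zeros exist by Lemma~\ref{lem:zeros}(i) with $n=\infty$. By \eqref{eq:test},
$\|T^{-1}\|\ge r_*^{-n+o(n)}$. The reverse inequality follows from the
Cauchy-Hadamard formula, since the nonzero entries of $T^{-1}$ are Taylor
coefficients of $1/\sum_{j\ge0}a_jz^j$. By \eqref{eq:GH} and \eqref{eq:Gbounds},
$\lambda_0$ equals $\|T^{-1}\|^{-2}$ up to polynomial factors.

Now fix $n\ge2$ and $a$. The proof of Lemma~\ref{lem:G} shows that $D\Pi$ is
invertible at every positive point, so $\Phi$ is real analytic by the implicit
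function theorem. The middle expression in \eqref{eq:update} does not change if
$x_j$ is multiplied by $e^{p+qj}$, $p,q\in\rr$. In the coordinates
$\log(x_j/a_j)$, the map $\Phi$ therefore induces an analytic map $\Psi$ of
$\rr^{n+1}/V$ into itself, where $V$ is the plane of affine sequences. We have
$\Psi(0)=0$. By the equality case of Lemma~\ref{lem:G}, $V$ corresponds to the
kernel of the diagonalizable matrix $J$. Thus $D\Psi(0)$ has positive
eigenvalues, the largest being $1-\lambda_0$. In particular the analytic
function $\det D\Psi$ vanishes only on a null set, so preimages of null sets
under $\Psi$ are null.

Let $\vartheta\in(0,1-\lambda_0)$ be a rational number that is not an eigenvalue
of $D\Psi(0)$. By the strong stable manifold theorem \cite{shub}, every orbit of
$\Psi$ that is $O(\vartheta^t)$ eventually lies in a fixed Lipschitz graph over
the sum of the eigenspaces with eigenvalue below $\vartheta$. This graph has
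positive codimension. The union of its iterated preimages, over all such
$\vartheta$, is a null set. It contains the class of every $x^0$ for which the
assertion fails.
\end{proof}

\begin{remark}
The proofs of Theorems~\ref{thm:law} and~\ref{thm:ae} use only that the $a_j$
are independent and have a common bounded density on $[\alpha,\beta]$.
\end{remark}

\section{Data of finite precision}\label{sec:precision}

Let $\widetilde y$ be obtained by rounding each $y_i$ to the nearest multiple of
$\eps$, and let
\[
\mathcal R(n,\eps)=\inf_{\widehat a}\ \ee\|\widehat a(\widetilde y)-a\|^2,
\]
where the infimum is over all measurable estimators. These include the algorithm
of \cite{fs} applied to $\widetilde y$, with any initialization and stopping
rule based on $\widetilde y$.

\begin{theorem}\label{thm:risk}
There is an absolute constant $\kappa$ such that the following holds for
large~$n$.
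\begin{enumerate}
\item[(i)] If $\eps\le n^{-\kappa}$ and $\log(1/\eps)=o(n)$, then
\[
\frac{cn}{\log(1/\eps)}\le\mathcal R(n,\eps)\le\frac{Cn}{\log(1/\eps)}.
\]
\item[(ii)] Let $b\to\infty$ and $b=o(n)$. If instead the $y_i$ are observed
with independent centered Gaussian errors of standard deviation
$\sqrt n\,e^{-b}$, then every estimator satisfies
$\ee\|\widehat a-a\|^2\ge cn/b$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i) put $b=\log(1/\eps)$. Let $n'=\lfloor(n-1)/2\rfloor$ and split $a$ into
\[
a'=(a_0,\ldots,a_{n-n'-1}),\qquad u=(a_{n-n'},\ldots,a_n).
\]
No product of two entries of $u$ occurs in $y$. The first $n-n'$ data depend
only on $a'$, and the remaining ones form the vector
\begin{equation}\label{eq:linear}
y''=q(a')+2T'u.
\end{equation}
Here $q$ is a quadratic map, and $T'$ is the matrix $T$ with $n'$ in place
of $n$, which is a function of $a'$.

\emph{Lower bounds.} Apply Lemma~\ref{lem:K} to $T'$ with $\gamma=\frac12$ and
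$m=n'/(4b)$. With probability at least $\frac12$, the vector $a'$ determines a
subspace $K$ of dimension $k\ge m/4$ with $\|T'P_K\|_F\le Cne^{-2b}$. Condition
on such a value of $a'$, and reveal to the estimator both $a'$ and $v=u-P_Ku$.

Let $U=[0,1]^{n'+1}$. By a theorem of McMullen \cite{mcmullen}, the orthogonal
projections of $U$ onto $K$ and onto $K^\perp$ have equal volumes, each in its
own dimension. For $h\in K$ and $x\in U$, Lemma~\ref{lem:K} gives
$|\langle h,x\rangle|\le C\sqrt m\|h\|$. Hence $P_KU$ lies in a ball of radius
$C\sqrt k$, and $\vol(P_KU)\le C^k$. Write $\mathsf h$ for differential entropy.
The entropy of $v$ is at most the logarithm of the volume of its support, so
\begin{equation}\label{eq:entropy}
\mathsf h(P_Ku\mid v)=\mathsf h(u)-\mathsf h(v)
\ge k\log(\beta-\alpha)-\log\vol(P_KU)\ge-Ck.
\end{equation}
By the maximum entropy property of the Gaussian distribution \cite{cover}, a
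$k$-dimensional vector with conditional entropy $\mathsf h$ cannot be estimated
with mean squared error below $ke^{2\mathsf h/k}/(2\pi e)$. Any estimator of $u$
based on $(a',v)$ thus has mean squared error at least $ck$.

In case (ii), the conditional mutual information between $P_Ku$ and the
observations, given $v$, is at most half the signal to noise ratio:
\[
\frac{\ee\|2T'P_K(u-\ee u)\|^2}{2ne^{-2b}}
=\frac{2\sigma^2\|T'P_K\|_F^2}{ne^{-2b}}\le Cne^{-2b}=o(k).
\]
So the bound $-Ck$ in \eqref{eq:entropy} persists after conditioning on the
observations. Averaging over $a'$ proves (ii).

In case (i), replacing $u$ by $v$ in \eqref{eq:linear} changes each entry by at
most $Cn^{3/2}\eps^2$. Given $a_0,\ldots,a_{i-1}$, the datum $y_i$, $i\ge1$, is
uniform on an interval of length $2a_0(\beta-\alpha)$. The conditional
probability that the replacement changes some rounded value is therefore at most
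$Cn^{5/2}\eps$. Outside this event $\widetilde y$ agrees with a function of
$(a',v)$. We may assume that estimators take values in $[\alpha,\beta]^{n+1}$,
so that the squared error is at most $Cn$. The conditional risk is then at least
$ck-Cn^{7/2}\eps$. For $\kappa\ge4$ the lower bound follows by averaging
over $a'$.

\emph{Upper bound.} We project the final estimate onto $[\alpha,\beta]^{n+1}$,
and choose any point of this cube if the construction below is undefined. The
complement of $\mathcal E_n$ then contributes at most $C$ to the risk.

Let $\rho=e^{-\lceil b\rceil/n}$, so that $\eps/e\le\rho^n\le\eps$. On
$|z|=\rho$ we have $|\widetilde y(z)-a(z)^2|\le Cn^2\eps$. On $\mathcal E_n$,
and for large $\kappa$, this is at most $|a(z)|^2/2$. Then $\widetilde y(z)$ has
a continuous square root on this circle that is positive at $z=\rho$, namely
$a(z)\big(\widetilde y(z)/a(z)^2\big)^{1/2}$ with the principal branch. This
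root is determined by $\widetilde y$ and differs from $a(z)$ by at most
$Cn^{10}\eps$. Its $j$-th Fourier coefficient, divided by $\rho^j$, estimates
$a_j$ with error at most $Cn^{10}\eps\rho^{-j}$. All indices in $a'$ are at most
$n/2$. So $a'$, and with it $T'$ and
\[
f=T'(u-\mu\mathbf 1)=\tfrac12\big(y''-q(a')\big)-\mu T'\mathbf 1,
\]
are known with errors $\lesssim\eps^{1/2}$. Here $\mathbf 1=(1,\ldots,1)$. With
$\eta=\eps^{1/16}$, consider
\[
\bar u=\mu\mathbf 1+\big(T'^\top T'+\eta^2\Id\big)^{-1}T'^\top f.
\]
We estimate $u$ by inserting the estimates of $T'$ and $f$ in this formula. This
changes $\bar u$ by an amount $\lesssim\eta^{-4}\eps^{1/2}=\eps^{1/4}$. For large
$\kappa$, both this change and the error in $a'$ are at most $1$. Finally, let
$\varsigma_i$ be the singular values of $T'$. As $u$ is independent of $T'$,
\[
\ee\|\bar u-u\|^2=\sigma^2\,\ee\sum_i\frac{\eta^4}{(\varsigma_i^2+\eta^2)^2}
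\le\sigma^2\Big(\ee\,\#\{i:\varsigma_i\le\sqrt{n'}\,\eta\}+1\Big)\le\frac{Cn}b,
\]
by Proposition~\ref{prop:sv} with $n'$ and $b/16$ in place of $n$ and $b$.
\end{proof}

As a consequence, the algorithm with exact data can also stall at a large
distance from the solution.

\begin{corollary}\label{cor:far}
Let $t\ge n$ and $\log t=o(n)$. There is a starting point $x^0$, uniformly
distributed on $[\alpha,\beta]^{n+1}$ but dependent on $a$, for which the
algorithm with exact data satisfies $\ee\|x^t-a\|^2\ge cn/\log t$.
\end{corollary}

\begin{proof}
Take $\eps=t^{-\kappa}$, with $\kappa\ge4$ as in Theorem~\ref{thm:risk}. Given
$\widetilde y$, let $x^0$ be an independent draw from the conditional
distribution of $a$. Then $x^0$ has the same distribution as $a$, and
$\ee\|x^0-a\|^2=2\mathcal R(n,\eps)$. The entries of $x^0*x^0$ and $y$ differ by
at most $\eps$, so $\ii(x^0)\le Cn\eps^2$ by \eqref{eq:hell}.
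Lemma~\ref{lem:step} and the Cauchy-Schwarz inequality give, by induction on
$l\le t$, that $\|x^l-x^0\|^2\le Cln^2\eps^2=o(1)$. The claim follows from
Theorem~\ref{thm:risk}(i).
\end{proof}

\section{Conclusion}

For random positive signals, the slow modes of synchronous deautoconvolution are
counted by the zeros of the generating function inside the unit disk. In the
stated ranges this gives the factor $1/\log(t/n)$ for the algorithm of \cite{fs}
started near the solution, and the optimal error $1/\log(1/\eps)$ per sample for
rounded data. These bounds are asymptotic in $n$ and do not decide the fate of
the particular runs reported in \cite{fs}. For exact data and a starting point
with a density, chosen independently of the signal, we have proved only the
bound on the asymptotic rate in Theorem~\ref{thm:ae}. A finite time lower bound
in that case remains open.

\appendix

\section{Estimates for random polynomials}

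\subsection{Proof of Lemma~\ref{lem:zeros}}\label{app:zeros}

We use the following result of Rudelson and Vershynin \cite{rv}. If a random
vector has independent entries with densities bounded by $M$, then its
orthogonal projection onto any $d$-dimensional subspace has density at most
$(C_0M)^d$, with $C_0$ absolute.

Let $z=e^{-u/m+\im\theta}$, with $u$ in a fixed compact subset of $(0,\infty)$,
and put $\ell(z)=\log(|a(z)|/\sqrt m)$. One of the vectors
$(\operatorname{Re}z^j)_{j\le m}$ and $(\operatorname{Im}z^j)_{j\le m}$ has norm
at least $c\sqrt m$. Their Gram determinant is
\[
\sum_{i<j\le m}|z|^{2(i+j)}\sin^2\big((j-i)\theta\big)\ge cm^2\sin^2\theta,
\]
because $|\sin\theta|\le|\sin l\theta|+|\sin(l+1)\theta|$ for all $l$.
Conditioning on the $a_j$ with $j>m$ and applying the quoted result with $d=1$
and $d=2$, we get for $v>0$
\begin{equation}\label{eq:small}
\pp\big(|a(z)|\le v\sqrt m\big)\le C\min\Big(v,\frac{v^2}{|\sin\theta|}\Big)
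\le\frac{Cv^{3/2}}{|\sin\theta|^{1/2}}.
\end{equation}
Hence $\ee|a(z)|^{-1}\le C(m|\sin\theta|)^{-1/2}$, and integration proves (ii).

Next, $\ee|a(z)|^2\le Cm+C|1-z|^{-2}\le Cm|1-z|^{-2}$. This controls the upper
tail of $\ell(z)$, and the bound $Cv$ in \eqref{eq:small} controls the lower
tail. Thus
\begin{equation}\label{eq:log4}
\ee\,\ell(z)^4\le C\log^4\frac4{|1-z|}.
\end{equation}

To prove (i), fix $u$ and angles $\theta,\theta'$ such that none of $\theta$,
$\theta'$, $\theta\pm\theta'$ is a multiple of $\pi$, and let
$z'=e^{-u/m+\im\theta'}$. Then $m^{-1}\sum_j|z|^{2j}\to1/(2u)$, while the
geometric sums with ratios $z$, $z'$, $z^2$, $z'^2$, $zz'$ and $z\bar z'$ stay
bounded. By Lindeberg's theorem, $(a(z),a(z'))/\sqrt m$ converges in
distribution to a pair of independent circular complex Gaussian variables of
variance $\sigma^2/(2u)$. By \eqref{eq:log4}, $\ee\ell(z)$ converges to
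$c_0-\frac12\log u$, with $c_0\in\rr$ independent of $u$, and
$\ee\,\ell(z)\ell(z')$ converges to the square of this number. Since
$|1-z|\ge c|\theta|$ for $|\theta|\le\pi$, \eqref{eq:log4} also justifies
dominated convergence in the angles. Therefore
\[
M(u):=\frac1{2\pi}\int_{-\pi}^\pi\ell(e^{-u/m+\im\theta})\,d\theta
\to c_0-\tfrac12\log u\quad\text{in }L^2.
\]
Jensen's formula reads $M(u')-M(u)=m^{-1}\int_{u'}^uZ(v)\,dv$ for $u'<u$. As $Z$
is nonincreasing, for $0<\gamma<u$ we have
\[
\frac{M(u)-M(u+\gamma)}\gamma\le\frac{Z(u)}m\le\frac{M(u-\gamma)-M(u)}\gamma.
\]
Letting $m\to\infty$ and then $\gamma\to0$ gives (i). The argument is the same
for $n=\infty$.

To prove (iii), cover each sector by at most $C$ disks of radius $1/(8m)$ with
centers in the sector. By Jensen's formula, the number of zeros in such a disk
is at most $1/\log2$ times the difference between the average of $\ell$ on the
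concentric circle of radius $1/(4m)$ and its value at the center. The bound
\eqref{eq:log4} applies at all these points. If the sector is $j$ steps away
from the positive real axis, they satisfy $|1-z|\ge c(j+1)/m$. Hence
\[
\ee\sum_l\nu_l^2\le C\sum_{0\le j\le m}\log^2\frac{Cm}{j+1}\le Cm.
\]
This completes the proof. \qed

\subsection{The probability of $\mathcal E_n$}\label{app:circles}

For $|z|\le r_0=\alpha/(\alpha+2\beta)$ one has
$|a(z)|\ge\alpha-\beta r_0/(1-r_0)=\alpha/2$. So only $Cn$ circles, with radii
in $[r_0,1]$, need to be considered. Let $z$ have argument $\theta$ and lie on
one of them. Using only the randomness of $a_0$, or only that of $(a_0,a_1)$, we
obtain
\[
\pp(|a(z)|\le v)\le C\min(v,v^2/|\sin\theta|)\le Cv^{3/2}|\sin\theta|^{-1/2}.
\]
With $\eta=n^{-8}$, the set of angles at which $|a(z)|\le2\eta$ thus has
expected measure at most $C\eta^{3/2}$. The derivative of $a(z)$ is bounded by
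$Cn^2$ on the unit disk. So if $|a(z)|<\eta$ somewhere on the circle, that set
has measure at least $c\eta/n^2$. By Markov's inequality this has probability at
most $Cn^2\eta^{1/2}=Cn^{-2}$. Summing over the circles gives
$\pp(\mathcal E_n)\ge1-C/n$. \qed

\end{document}
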